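# A ring with unitary white-noise disorder under a linearly growing flux: Exact law of the Floquet operator for any number of channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a quantum particle on a ring with $N$ channels, threaded by a flux that grows at a constant velocity. The potential is a white noise with values in the Gaussian unitary ensemble. We prove that, for every $N$, disorder strength and velocity, the evolution over one flux quantum is a network of independent Landau–Zener crossings in a suitable sample-dependent basis. We further prove that the number of channels drops out. The same operator is almost surely unitarily equivalent to a single chain of crossings, the infinite CMV matrix of the circular $\beta$ ensemble, with $\beta$ proportional to the velocity. Known results on that matrix then give, for every $N$, a transition from pure point to singular continuous quasienergy spectrum at an explicit velocity. Over one flux quantum, the mean number of network levels gained obeys an exact Ohm's law.

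## I. Introduction

A closed disordered system driven at a constant velocity is well understood in two limits. A slow drive causes rare Landau–Zener transitions between neighboring levels, while a fast drive is described by the Kubo formula. Wilkinson [1] found that for the Gaussian unitary ensemble (GUE) both limits give the same absorption rate, and Skvortsov [2] conjectured that this rate is exact. Ivanov and Skvortsov [3] checked the conjecture numerically to four loops in the Keldysh $\sigma$-model. Their calculation rested on a cancellation of vertices in all orders, which they suggested may have counterparts for a particle in a disordered medium. They left aside periodic driving, where interference between different periods produces dynamic localization [4].

Here we solve a disordered conductor of the unitary class at all velocities, with dynamic localization included. The conductor is a ring $x\in\mathbb R/2\pi\mathbb Z$ with $N$ channels, threaded by the flux $\varphi=vt$. With the flux as the time variable, the Schrödinger equation is

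$$
iv\,\partial_\varphi\psi=H(\varphi)\psi,\qquad H(\varphi)=(p-\varphi)^2+H_\perp+\sum_{k\in\mathbb Z}V_ke^{ikx}. \tag{1}
$$

Here $p=-i\partial_x$, and $H_\perp$ is any fixed Hermitian $N\times N$ matrix. The potential is a GUE-valued white noise: the matrices $V_k=V_{-k}^\dagger$ are centered Gaussian, with

$$
\mathbb E\,V_k^{\mu\nu}V_{k'}^{\nu'\mu'}=w\,\delta_{k,-k'}\delta_{\mu\mu'}\delta_{\nu\nu'}. \tag{2}
$$

The operator $H(\varphi)$ is defined by its quadratic form. Its domain does not depend on $\varphi$, and it generates a unitary propagator $U(\varphi,\varphi')$.

The drive is linear, but one flux quantum restores the Hamiltonian up to a gauge transformation. The dynamics is therefore governed by a Floquet operator $\mathcal U$. We define it, together with a dimensionless velocity $g$, by

$$
\mathcal U=e^{-ix}U(1,0),\qquad g=\frac{v}{\pi w}. \tag{3}
$$

The traditional description of $\mathcal U$ goes back to Gefen and Thouless [5] and Blatter and Browne [6]. The unperturbed levels are the parabolas $(n-\varphi)^2+\epsilon_\mu$, where $\epsilon_\mu$ are the eigenvalues of $H_\perp+V_0$. We call them the *lines* $(n,\mu)$. The lines $(n,\mu)$ and $(n+k,\nu)$ cross once. If this crossing were isolated, it would act on the lower and upper levels by the matrix

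$$
\begin{pmatrix}a&\rho\\ \rho&-\bar a\end{pmatrix},\qquad \rho=\sqrt{1-|a|^2}, \tag{4}
$$

with the Landau–Zener probability $\rho^2=\exp(-\pi|V_k^{\nu\mu}|^2/kv)$. For the noise (2), and with a uniform phase, $a$ would have the distribution

$$
\frac{gk}{\pi}\,(1-|a|^2)^{gk-1}\,d^2a,\qquad |a|<1. \tag{5}
$$

For $M$ channels, one assembles the crossings as follows. Let $\Theta_k$ be the $2M\times2M$ matrix obtained by applying (4), with amplitude $a_{k\mu\nu}$, to the coordinates $\mu+\nu-1$ and $\mu+\nu$. The factors are applied in the order $\nu=1,\dots,M$ and, for each $\nu$, $\mu=M,\dots,1$. The network operator on $\ell^2(\mathbb N)$ is

$$
\mathcal C_M=(1_M\oplus\Theta_2\oplus\Theta_4\oplus\cdots)(\Theta_1\oplus\Theta_3\oplus\cdots). \tag{6}
$$

The same amplitudes recur in every period, so the evolution is fully coherent. For $M=1$, Eq. (6) is the five-diagonal CMV matrix with Verblunsky coefficients $\bar a_{k11}$ [7].

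In earlier work this picture served as an approximation, or as a model in its own right [8]. Reductions valid at high energies were developed for a single channel with a singular potential [9–11]. For a single-channel random wire in a constant field, a localization transition is known [11,12]. Closest to our work, Medina-Guerra, Gornyi and Gefen [13] recently applied the Landau–Zener formula to a one-dimensional white-noise ring. They obtained the reflection probabilities of a random half-line ensemble, and noted that the full identification also requires independent uniform phases. None of these arguments covers a metallic ring, in which many crossings overlap.

Our main result is that the network description is exact.

**Theorem.** *Consider the model (1), (2) with any $N\ge1$, $v>0$, $w>0$ and $H_\perp$, and fix $M\in\{1,\dots,N\}$. Almost surely, $\mathcal U=\mathcal C_M$ in a sample-dependent orthonormal basis of the Hilbert space, constructed in Section III. The amplitudes $a_{k\mu\nu}$ are independent and have the distribution (5).*

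The choice $M=N$ says that the independent-crossing approximation holds in law at every velocity. The choice $M=1$ says that a ring with any number of channels is equivalent to a single chain, whose law depends only on $g$. This chain is the infinite Killip–Nenciu matrix [14,15] of the circular $\beta$ ensemble, with $\beta=2g$.

We proceed as follows. Section II introduces special solutions at complex flux, and Section III builds the network from them. In Sections IV and V we compute the Poisson brackets of the amplitudes, and in Section VI we turn these brackets into a probability law. Section VII contains the reduction to one channel. The localization transition and Ohm's law are derived in Section VIII, and Section IX discusses the scope of the results. The analytic estimates are proved in the Appendices.

## II. Solutions at complex flux

We condition on $V_0$. The matrix $\epsilon=H_\perp+V_0$ almost surely has simple spectrum, and the law of the other $V_k$ is invariant under unitary conjugation. We may therefore take $\epsilon=\mathrm{diag}(\epsilon_1<\dots<\epsilon_N)$. From now on

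$$
V=\sum_{k\ne0}V_ke^{ikx},\qquad \|V\|^2=\sum_{k\neq0}|k|^{-4/3}\,\mathrm{tr}\,V_kV_k^\dagger .
$$

This is the norm of the Sobolev space $H^{-2/3}$, and $\mathbb P(\|V\|>R)\le Ce^{-cR^2}$. The dual space $H^{2/3}$ is an algebra of bounded functions and acts on $H^{-2/3}$ by multiplication.

We write $\langle\cdot\rangle$ for the average over $x$ and $(\cdot,\cdot)$ for the scalar product. Constants $C,c>0$ may depend on $N,v,w,\epsilon$ and on the finitely many lines and test functions under discussion. Constants in $O(\cdot)$ may also depend on the radius $R\ge2$ below.

Put $h(\varphi)=\mathrm{Im}\,\varphi-|\mathrm{Re}\,\varphi|$ and $T_0=CR^3$, with $C$ large.

**Lemma 1.** *Let $\|V\|<R$, with $V$ not necessarily Hermitian, and let $T\ge T_0$. Equation (1) has an $N\times N$ matrix solution $\Psi$, entire in $\varphi$ with values in $H^1$, such that for $h=h(\varphi)>T_0/2$*

$$
\Psi=e^{-i\varphi^3/3v}\,[1+u(\varphi,x)]\,Z(\varphi),\qquad iv\,\partial_\varphi Z=(\epsilon+\Sigma)Z, \tag{7}
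$$

*where $\langle u\rangle=0$, $\|u\|_{H^1}\le CRh^{-1/3}$ and $|\Sigma|\le CR^2h^{-2/3}$. On the axis $\varphi=i\tau$,*

$$
Z=(1+\ell)S,\qquad v\,\partial_\tau S=BS,\qquad S(T)=1 .
$$

*Here $\ell$ is strictly lower triangular, $B$ and $S$ are upper triangular, and $|\ell|+|B-\epsilon|\le CR^2\tau^{-2/3}$. Moreover,*

$$
\Big|B_{\mu\mu}-\epsilon_\mu-\sum_{k\ne0}\gamma_k(\tau)(V_{-k}V_k)_{\mu\mu}\Big|\le CR^4\tau^{-4/3},\qquad |\gamma_k|\le\frac1{|k|\tau}, \tag{8}
$$

*with $\gamma_k$ independent of $V$. The functions $u,\Sigma,\ell,B$ do not depend on $T$ or $R$. Everything is holomorphic in $V$, and in the diagonal matrix $\epsilon$ near its given value. For $T=T_0$ and bounded $\varphi$, we have $\|\Psi\|_{H^1}\le e^{CR^C}$.*

The use of complex time is familiar from multistate Landau–Zener theory [16]. Note that a change of $T$ multiplies $\Psi$ on the right by a constant upper triangular matrix.

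The translates $\Psi_n(\varphi)=e^{inx}\Psi(\varphi-n)$ also solve (1). To a line $m=(n_m,\mu_m)$ we attach the vector $\psi_m$, defined as column $\mu_m$ of $\Psi_{n_m}(0)$. Lines with the same $n_m$ form a *block*, and we write $m+r=(n_m+r,\mu_m)$. For Hermitian $V$,

$$
\mathcal U\psi_m=\psi_{m-1}. \tag{9}
$$

Hence the Gram matrix $G_{lj}=(\psi_l,\psi_j)$ is invariant under simultaneous shifts of $l$ and $j$.

**Lemma 2.** *Let $V$ be Hermitian, with $\|V\|<R$.*

*(a) For $T=T_0$, the Gram matrix of a given finite set of lines has its eigenvalues between $e^{-CR^C}$ and $e^{CR^C}$.*

*(b) For integer $K\ge CR^4$, a vector orthogonal to all $\psi_m$ with $|n_m|\le K$ has at least half of its weight at momenta $|p|>K$. In particular, the $\psi_m$ span a dense subspace.*

Both lemmas are proved in Appendix A.

## III. The network of crossings

Call a finite set $f$ of lines *admissible* if, together with $(n,\mu)$, it contains all $(n,\mu')$ with $\mu'<\mu$. The span of the corresponding vectors does not depend on $T$. Let $P_f$ be the orthogonal projector onto this span and $\mathcal G_f$ the Gram determinant. Let $e_{m|f}$ be the normalized vector $(1-P_f)\psi_m$.

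A *crossing* is a triple $\omega=(D,j,l)$ such that $j,l\notin D$, the sets $D$, $D\cup j$, $D\cup l$ are admissible, and $k_\omega=n_l-n_j>0$. We put $\hat D=D\cup\{j,l\}$ and define

$$
a_\omega=(e_{l|D},e_{j|D}),\qquad I_\omega=-\ln(1-|a_\omega|^2)=\ln\frac{\mathcal G_{D\cup j}\,\mathcal G_{D\cup l}}{\mathcal G_D\,\mathcal G_{\hat D}}. \tag{10}
$$

The amplitude $a_\omega$ is a minor of $G$ divided by $(\mathcal G_{D\cup j}\mathcal G_{D\cup l})^{1/2}$. It is unchanged when the whole crossing is shifted. It depends on $T$ only through a phase:

$$
a_\omega^{(T)}=a_\omega^{(T_0)}e^{i(\vartheta_{\mu_l}-\vartheta_{\mu_j})},\qquad \vartheta_\mu=\frac1v\,\mathrm{Im}\int_{T_0}^TB_{\mu\mu}\,d\tau. \tag{11}
$$

In statements about probability laws, we multiply the $N$ columns of $\Psi$ by independent uniform phases. The law of the amplitudes then does not depend on the normalization.

The translation $V(x)\mapsto V(x+\theta)$ translates $u$ and leaves $Z$ unchanged. It therefore acts by

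$$
a_\omega\mapsto e^{ik_\omega\theta}a_\omega. \tag{12}
$$

Now keep only the lines with $\mu\le M$, and let $\mathcal K_M$ be the closed span of their vectors. By (9), $\mathcal U\mathcal K_M=\mathcal K_M$. Apply the Gram–Schmidt procedure, taking the blocks in the order $0,1,-1,2,-2,\dots$ and each block in the order of increasing $\mu$. This gives the basis $e_1,e_2,\dots$ of $\mathcal K_M$ used in the Theorem.

Suppose we exchange two neighbors $j,l$ in this list, and $D$ is the set preceding them. Only two basis vectors change, and

$$
e_{j|D}=a_\omega\,e_{l|D}+\rho_\omega\,e_{j|D\cup l},\qquad e_{l|D\cup j}=\rho_\omega\,e_{l|D}-\bar a_\omega\,e_{j|D\cup l}.
$$

This is the matrix (4). Two neighboring blocks are exchanged by $M^2$ such steps, which compose to $\Theta_k$.

Exchanging the blocks in positions $(1,2),(3,4),\dots$ gives the order $1,0,2,-1,\dots$. Exchanging next those in positions $(2,3),(4,5),\dots$ gives $1,2,0,3,-1,\dots$. This is the original order shifted by one, so by (9) its Gram–Schmidt basis is $\mathcal U^{-1}e_\lambda$. Consequently, in every sample,

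$$
\mathcal U|_{\mathcal K_M}=\mathcal C_M. \tag{13}
$$

To describe the crossings that occur, introduce two nested families of sets of lines, for $0\le\mu\le M$:

$$
\mathcal R(n,\mu)=\{m:n_m>n\}\cup\{(n,1),\dots,(n,\mu)\},
$$

$$
\mathcal L(n,\mu)=\{m:n_m<n\}\cup\{(n,1),\dots,(n,\mu)\}.
$$

Up to a shift, $a_{k\mu\nu}$ is the amplitude of the crossing with

$$
j=(0,\mu),\qquad l=(k,\nu),\qquad \hat D=\mathcal R(j)\cap\mathcal L(l). \tag{14}
$$

It remains to find the law of these amplitudes and to show that $\mathcal K_M$ is the whole space.

## IV. Poisson brackets

We equip the space of potentials with the matrix Gardner bracket [17],

$$
\{F,\Phi\}=\sum_{k,\mu,\nu}k\,\frac{\partial F}{\partial V_k^{\mu\nu}}\frac{\partial\Phi}{\partial V_{-k}^{\nu\mu}}=\langle\mathrm{tr}\,\nabla F\;p\nabla\Phi\rangle, \tag{15}
$$

where $\delta F=\langle\mathrm{tr}\,\delta V\,\nabla F\rangle$. Gradients of smooth functions on $H^{-2/3}$ lie in $H^{2/3}$, so the sum converges. The reason for this choice is that the exponent of the Gaussian weight, $\sum\mathrm{tr}\,V_kV_{-k}$, generates the translations (12).

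We also define a bracket on functions of the Gram matrix, by the Leibniz rule and the formula

$$
\{G_{lj},G_{l'j'}\}_0=\frac\pi v\sum_{r\in\mathbb Z}\Big(\mathbf 1[n_{j'}+r\ge n_j]-\mathbf 1[n_{l'}+r\ge n_l]\Big)G_{l,j'+r}\,G_{l'+r,j}. \tag{16}
$$

The sum is finite. It contains no summation over channels, which is why $N$ will drop out.

**Lemma 3.** *For any two crossings, $\{a_\omega,I_{\omega'}\}-\{a_\omega,I_{\omega'}\}_0\to0$ as $T\to\infty$, uniformly over Hermitian $V$ with $\|V\|\le R/2$.*

Formula (16) counts intersections of contours, as does Goldman's bracket [18]. The proof in Appendix B adapts the total-derivative argument of Alekseev and Malkin [19] for Fuchsian systems. A finite-dimensional Poisson property of Stokes matrices was established by Boalch [20].

## V. Cancellation between different crossings

Call a family of crossings *canonical* if

$$
\{a_\omega,I_{\omega'}\}_0=\frac\pi v\,\delta_{\omega\omega'}\,a_\omega \tag{17}
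$$

for all its members. In this section we show that the family (14) is canonical.

Expand $P_f\psi_m$ in the vectors of $f$, and let $P_f^+\psi_m$ be the part that lies in the blocks $n\ge n_m$. The gradient of $\ln\mathcal G_f$ is the inverse Gram matrix of $f$, so (16) gives

$$
\{G_{lj},\ln\mathcal G_f\}_0=\frac\pi v\sum_r\big[(\psi_l,P^+_{f+r}\psi_j)-(P^+_{f+r}\psi_l,\psi_j)\big].
$$

Equivalently,

$$
\{\,\cdot\,,\ln\mathcal G_f\}_0=\frac{\pi}{iv}\sum_r\partial_{f+r}, \tag{18}
$$

where $\partial_f$ is the derivative along the deformation $\dot\psi_m=iP_f^+\psi_m$. These deformations resemble the bending flows of polygons [21].

Two rules follow directly from (10).

- **(A)** If $P_f^+\psi_m=P_f\psi_m$ for all $m\in\hat D$, the deformation is a common unitary rotation, and $\partial_fa_\omega=0$.
- **(B)** If there are real numbers $\kappa_m$ with $P_f^+\psi_m-\kappa_m\psi_m\in\mathrm{span}\,D$ for all $m\in\hat D$, then $\partial_fa_\omega=i(\kappa_j-\kappa_l)a_\omega$.

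Every set entering the $I_{\omega'}$ of the family (14) has the form $f=\mathcal R\cap\mathcal L$, with $\mathcal R=\mathcal R(n,\mu)$, $\mathcal L=\mathcal L(n',\nu)$ and $n<n'$. The same holds for its shifts. If $m\in\mathcal L$, then either $m\in f$ or $n_m\le n$, and in both cases $P_f^+\psi_m=P_f\psi_m$. If $m\notin\mathcal L$, then $P_f^+\psi_m$ is a combination of lower vectors from the block of $m$.

For a crossing $\omega$ of the family (14), there are three cases.

1. If $l\in\mathcal L$, then $\hat D\subset\mathcal L$, and rule (A) applies.
2. If $l\notin\mathcal L$ and $j\notin\mathcal R$, then $f\subset D$, and rule (B) applies with all $\kappa_m=0$.
3. If $l\notin\mathcal L$ and $j\in\mathcal R$, then $\hat D\subset\mathcal R$. Each $m\in\hat D$ lies in $f$ or outside $\mathcal L$, and the lower lines of its block lie in $D$. Rule (B) applies with $\kappa_m=\mathbf 1[m\in f]$.

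Every line belongs to $\mathcal R\cup\mathcal L$, so the three cases combine into

$$
\partial_fa_\omega=ia_\omega\big(\mathbf 1[j\in\mathcal R]+\mathbf 1[j\in\mathcal L]-1\big)\,\mathbf 1[l\notin\mathcal L]. \tag{19}
$$

By (10), $-I_{\omega'}$ is the mixed second difference of $\ln\mathcal G_{\mathcal R\cap\mathcal L}$ under adding $j'$ to $\mathcal R$ and $l'$ to $\mathcal L$. The terms of (19) that depend on $\mathcal L$ alone cancel in this difference. The shift by $r$ therefore contributes $ia_\omega\,\delta_{j,j'+r}\,\delta_{l,l'+r}$ to the sum (18) for $I_{\omega'}$. This proves (17).

## VI. Averaging over disorder

**Lemma 4.** *The amplitudes of a finite canonical family are independent, and $a_\omega$ has the distribution (5) with $k=k_\omega$.*

*Proof.* We first check that $a_\omega\ne0$ almost surely. To first order in $V$, the two ray integrals of Appendix A that enter $(\psi_l,\psi_j)$ join into a complete Gaussian integral. With $k=k_\omega$, this gives

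$$
|a_\omega|^2=\frac{\pi|V_k^{\mu_l\mu_j}|^2}{kv}+O(\|V\|^3).
$$

Thus $|a_\omega|^2$ is a nonzero real-analytic function of $V$. Through each $V$ there is a line, directed along a trigonometric polynomial with rational coefficients, on which it does not vanish identically. By Fubini's theorem its zero set has probability zero.

Now suppose that $F$ is multiplied by $e^{ik\theta}$ under translations. Gaussian integration by parts gives

$$
k\,\mathbb E[F\Phi]=w\,\mathbb E\{F,\Phi\}. \tag{20}
$$

This is the classical Kubo–Martin–Schwinger condition [22]. Appendix C proves it with a cutoff on $\|V\|$, and removes the cutoff in the two applications below.

Let $\Phi$ be a smooth function of the amplitudes, with compact support in the region where all $0<|a_\omega|<1$. Because of the auxiliary uniform phases, it suffices to consider $\Phi$ invariant under the phase changes (11).

First take $F=I_\omega$ and $k=0$. The bracket $\{\Phi,I_\omega\}$ does not depend on $T$. By Lemma 3, Eq. (17) and their complex conjugates, it equals $(\pi/iv)\,\partial\Phi/\partial\arg a_\omega$. Hence

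$$
\mathbb E\,\frac{\partial\Phi}{\partial\arg a_\omega}=0 .
$$

The phases are therefore uniform, and independent of each other and of the moduli.

Next let $\Phi$ depend only on the variables $I_{\omega'}$. Apply (20) to the pair $a_\omega$, $\Phi/a_\omega$. Since $\{a_\omega,a_\omega\}=0$, the limit $T\to\infty$ gives

$$
gk_\omega\,\mathbb E\,\Phi=\mathbb E\,\frac{\partial\Phi}{\partial I_\omega}.
$$

On the open orthant, the only solutions of these equations have density proportional to $\exp(-g\sum k_\omega I_\omega)$. The boundary carries no mass, as shown above. Together with the uniform phases, this is (5). ∎

For $M=1$, Eq. (17) is part of the Ablowitz–Ladik Poisson structure of CMV matrices [23]. That system was recently combined with a Stein-type argument to study traces in the circular $\beta$ ensemble [24].

Equation (13) and Lemmas 2(b) and 4 prove the Theorem for $M=N$.

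## VII. Reduction to a single channel

To finish the proof, we show that $\mathcal K_1$ is almost surely the whole Hilbert space. Fix $\mu\ge2$ and $k\ge1$, and consider the crossing $\omega_k$ with

$$
D=\{(0,1),\dots,(0,\mu-1)\}\cup\{(n,1):0<n<k\},\qquad j=(0,\mu),\qquad l=(k,1).
$$

This crossing by itself is a canonical family. To see this, let $f$ be one of $D$, $D\cup j$, $D\cup l$, $\hat D$, and examine the terms of (18).

- For $r<0$, the part of $f+r$ in the blocks $n\ge0$ lies in $D$. Rule (B) gives zero.
- For $r>0$, each $m\in\hat D$ has $n_m\le r$ or belongs to $D+r$. Rule (A) gives zero.
- For $r=0$, rule (A) applies to $D\cup l$ and $\hat D$. Rule (B) gives zero for $D$, and $ia_{\omega_k}$ for $D\cup j$.

By Lemma 4, each variable $gkI_{\omega_k}$ is a standard exponential. It follows that $\sum_kI_{\omega_k}=\infty$ almost surely. Otherwise the sum would be bounded on some event $E$ of positive probability. But $\mathbb E[\mathbf 1_EI_{\omega_k}]\ge c/k$, with $c>0$ depending only on $g$ and $\mathbb P(E)$, which is a contradiction.

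Let $d_k$ be the distance from $\psi_{(0,\mu)}$ to the span of the set $D$ of $\omega_k$. By (10), $d_{k+1}^2=d_k^2e^{-I_{\omega_k}}$, so $d_k\to0$. Induction on $\mu$ shows that every $\psi_{(0,\mu)}$ lies in $\mathcal K_1$. By (9) so does every $\psi_m$, and Lemma 2(b) completes the proof of the Theorem. ∎

The result can be tested by hand. Computing $(e_1,\mathcal U^2e_1)$ in both $\mathcal C_1$ and $\mathcal C_2$, we find that the second amplitude of the single chain equals $a_{112}a_{121}+\rho_{112}\rho_{121}a_{211}$. By (5), its mean square modulus is

$$
\frac1{(1+g)^2}+\frac{g^2}{(1+g)^2(1+2g)}=\frac1{1+2g},
$$

which is the value required for $k=2$.

## VIII. Localization transition and Ohm's law

### A. Quasienergy spectrum

We use Theorem 2.1 and Corollary 2.4 of Chhaibi and Najnudel [15], the latter based on Theorem 12.7.7 of Ref. [7]. They concern the probability measure on the circle whose Verblunsky coefficients are independent with the laws (5), where $g=\beta/2$.

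For $g<1$ this measure is almost surely atomic. For $g\ge1$ it has the law of the normalized Gaussian multiplicative chaos $e^{X/\sqrt g}\,d\theta$, where $X$ is the Gaussian field with covariance $-2\ln|e^{i\theta}-e^{i\theta'}|$. It then has no atoms and is carried by a set of Hausdorff dimension $1-1/g$.

By the Theorem with $M=1$, this measure is the spectral measure of the cyclic vector $e_1$.

**Corollary 1.** *In the model (1), (2), for every $N$ and $H_\perp$, the spectrum of $\mathcal U$ is almost surely simple. It is pure point for $v<\pi w$. For $v\ge\pi w$ it is purely singular continuous, and the spectral measure of $e_1$ is the chaos just described. For every $v$, the joint law of the survival amplitudes $(e_1,\mathcal U^ne_1)$, $n\in\mathbb Z$, depends only on $g$.*

The dynamical meaning is standard [25]. Below the critical velocity, every state keeps a bounded kinetic energy at all times, up to an arbitrarily small probability. At and above it, the time-averaged probability of any bounded range of kinetic energy tends to zero.

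### B. Absorption during one period

Take $M=N$, start from the basis vector $e_\lambda$, and apply $\mathcal U$ once. The amplitude of a final state is a sum over paths through the network. Two different paths separate at some crossing, and the uniform phase of that crossing removes their interference on average.

The mean transition probabilities are thus those of a classical walk. At each crossing, the walk stays on its line with probability $\mathbb E\rho^2=gk/(1+gk)$. Let $\delta\lambda$ be the total change of the level number, and $\delta n$ the total change of the momentum label of the line.

**Corollary 2.** *Over one flux quantum, at every velocity,*

$$
\mathbb E\,\delta\lambda=g\,\mathbb E\,\delta n. \tag{21}
$$

*For fixed $\lambda$ and $g$, the mean gain $\mathbb E\,\delta\lambda$ tends to $g$ as $N\to\infty$.*

*Proof.* A walk entering a crossing from below gains one level with probability $gk/(1+gk)$. Otherwise it gains momentum $k$. For a walk entering from above, both signs are reversed. So $\lambda-gn$ is a martingale, which gives (21).

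For $\lambda\le N$, the walk starts on the line $(0,\lambda)$. Each return to block $0$ is to a line with smaller $\mu$, so it leaves that block at most $\lambda$ times. To exit $\Theta_1$ in block $0$, it must meet all $N$ lines of block $1$, each of which deflects it with probability $1/(1+g)$. The probability of this tends to zero. Otherwise $\delta n=1$, and $0\le\delta n\le2$ in all cases. ∎

This limit agrees with the Kubo–Drude estimate. For level spacing $\Delta$, the golden-rule scattering rate is $2\pi w/\Delta$, and the mean square velocity at level $\lambda$ is $2\lambda\Delta$. The level number should then diffuse with coefficient $vg\lambda$, and hence drift by $g$ per flux quantum. Corollary 2 gives this value even for $g\ll1$, where transitions are rare.

## IX. Discussion

For the ring (1), (2), the crossover between slow and fast driving is solved by a change of basis. The amplitudes are complicated functions of all Fourier components of the potential, yet their joint law is that of isolated crossings. Corollary 2 is a counterpart, for a conductor, of the equality of the Landau–Zener and Kubo rates studied in Refs. [1–3]. Corollary 1 describes what the same system does over many periods. Its independence of $N$ carries the single-chain solution over to thick metallic rings, which are usually treated by a loop expansion.

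Our basis is not the instantaneous eigenbasis of $H(\varphi)$. Lemma 2(b) shows that high levels of the network have high kinetic energy, but Eq. (21) is a statement about the level number in the network. We have not computed the long-time growth rate of the energy, and we make no claim about the random-matrix model of Ref. [3] itself.

The proof uses the Gaussian white noise (2) in an essential way, since it relies on the weight being generated by the momentum of the bracket (15). The orthogonal and symplectic versions of the problem are not treated here.

## Appendix A: Construction of the solutions

### 1. Proof of Lemma 1

Substituting (7) into (1) gives $\Sigma=\langle Vu\rangle$ and, for $k\ne0$,

$$
iv\,\partial_\varphi u_k=k(k-2\varphi)u_k+f_k,\qquad f=V+Vu+[\epsilon,u]-u\Sigma .
$$

We solve this in the wedge $\Omega=\{h(\varphi)>h\}$ by integrating from infinity. We use the ray $\varphi+e^{3\pi i/4}\mathbb R_+$ for $k>0$ and the ray $\varphi+e^{\pi i/4}\mathbb R_+$ for $k<0$. These rays stay in $\Omega$. Along them, the kernel $\exp[\frac iv\int_\varphi^{\varphi'}k(k-2z)\,dz]$ decays at a rate of at least $|k|(|k|+2h)/(\sqrt2\,v)$. Therefore

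$$
\sup_\Omega|u_k|\le\frac{\sqrt2\,\sup_\Omega|f_k|}{|k|(|k|+2h)}.
$$

Measure holomorphic functions on $\Omega$ by the Sobolev norms of the sequence $\sup_\Omega|u_k|$. The product estimates remain valid for these norms. The map $f\mapsto u$ has norm at most $Ch^{-2/3}$ from $H^{-2/3}$ to $H^{2/3}$, and at most $Ch^{-1/3}$ from $H^{-2/3}$ to $H^1$.

For $h\ge T_0/2$ we thus have a contraction on the unit ball of $H^{2/3}$. Its fixed point has norm at most $CRh^{-2/3}$ and, by uniqueness, does not depend on $h$. This gives the bounds on $u$ and $\Sigma$. The first iterate is $u_k=\gamma_kV_k$, with $|\gamma_k|\le1/(|k|h)$. It differs from $u$ by at most $CR^2h^{-4/3}$ in $H^{2/3}$.

Next put $\Sigma'=(1+\ell)^{-1}\Sigma(1+\ell)$. Split it into its strictly lower triangular part $\Sigma'_-$ and the remainder $\Sigma'_+$. The factorization $Z=(1+\ell)S$ solves (7) on the imaginary axis if

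$$
v\,\partial_\tau\ell=[\epsilon,\ell]+(1+\ell)\Sigma'_-,\qquad B=\epsilon+\Sigma'_+ .
$$

On strictly lower triangular matrices, $[\epsilon,\cdot\,]$ has positive eigenvalues. Integrating from $\tau=\infty$ again gives a contraction, with $|\ell|\le CR^2\tau^{-2/3}$. Equation (8) follows from $|\Sigma'-\Sigma|\le C|\ell||\Sigma|$ and the estimate on the first iterate. Both contractions are holomorphic in $V$ and $\epsilon$.

Finally, we continue $\Psi$ to the half-plane below a point $i\tau$ of the wedge, using the Dyson series along straight segments from $i\tau$. On a segment of length $s$, the free propagator of mode $k$ is bounded by $\exp[-csk^2+Cs(\tau+|\varphi|)^2]$, uniformly in directions bounded away from the horizontal. As a map from $H^{-2/3}$ to $H^1$, it therefore has the integrable singularity $s^{-5/6}$.

The series converges locally uniformly and is holomorphic in $\varphi$, $V$ and $\epsilon$. It agrees with $\Psi$ in the wedge, so it solves (1) by the identity theorem. Since $\tau$ is arbitrary, $\Psi$ is entire. The choice $\tau=T=T_0$ gives the bound $e^{CR^C}$. ∎

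### 2. Proof of Lemma 2

Let $\Pi$ project onto $|p|\le K$, and put $\Pi'=1-\Pi$ and $W=\epsilon+V$. Define

$$
\Lambda=(K+\tfrac12)^2,\qquad \mathcal E(y)=\sum_k|k^2-\Lambda|\,|y_k|^2 .
$$

Then $(\sum|y_k|)^2\le C\mathcal E(y)K^{-1}\ln K$ and $\|y\|_{H^{2/3}}^2\le CK^{1/3}\mathcal E(y)$. For $K\ge CR^4$ it follows that

$$
|(y,Wy)|\le CR\,\|y\|_{H^{2/3}}\sum_k|y_k|\le\mathcal E(y).
$$

For a solution $\psi$ of (1), put $y(\tau)=e^{(\Lambda\tau-\tau^3/3)/v}\psi(-i\tau)$. It obeys the parabolic equation $v\,\partial_\tau y=-(p^2-\Lambda+2i\tau p+W)y$. Hence

$$
\frac v2\,\partial_\tau\big(\|\Pi y\|^2-\|\Pi'y\|^2\big)=\mathcal E(y)-(\Pi y,W\Pi y)+(\Pi'y,W\Pi'y)\ge0. \tag{A1}
$$

(a) The upper bound is contained in Lemma 1. At $\varphi=iT_0$, a finite combination $\psi=\sum\Psi_nb_n$ has the form $\sum e^{inx}[1+u(iT_0-n)]b'_n$, with $|b'|\ge e^{-CR^C}|b|$. Take $K=CR^4$ larger than all $|n|$ involved. Since $u$ is small, $\|\Pi\psi\|^2-\|\Pi'\psi\|^2\ge|b'|^2/2$ at that point. Integrating (A1) from $-T_0$ to $0$ gives $\|\psi(0)\|\ge e^{-CR^C}|b|$.

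(b) Suppose that $\eta$ is orthogonal to these $\psi_m$ and that $\|\Pi\eta\|>\|\Pi'\eta\|$. Evolve $\eta$ down the imaginary axis. By (A1), the strict inequality persists. The pairing of $\eta(-i\tau)$ with $\Psi_n(i\tau)$ is conserved, so it vanishes for $|n|\le K$. By (7), this forces $\|\Pi\eta(-i\tau)\|=o(\|\eta(-i\tau)\|)$ as $\tau\to\infty$, a contradiction. ∎

## Appendix B: Calculation of the bracket

In subsections 1–3 we assume $\epsilon_N-\epsilon_1\le1/4$. This assumption is removed in subsection 4.

Put $\tilde\Psi_n(\varphi)=\Psi_n(\bar\varphi)^\dagger$. For complex $V$ and $\epsilon$, the right side is evaluated at their adjoints. The blocks of the Gram matrix are $C_n=\langle\tilde\Psi_n\Psi_0\rangle$, and they do not depend on $\varphi$.

Let $F$ be $a_\omega$ or $I_{\omega'}$, and write $dF=\sum_n\mathrm{tr}\,F_n\,dC_n$. Let $\Gamma_n$ be the polygonal contour

$$
iT\to0\to n\to n-iT .
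$$

### 1. Bounds on the vertical parts of the contours

Put $X=\sum_nF_n\tilde\Psi_n$ and $A=\langle X\Psi\rangle=\sum_nF_nC_n$. The function $F$ is invariant under $C_n\mapsto C_ns$ for upper triangular $s$ with unit diagonal, so $A$ is upper triangular. The function $I_{\omega'}$ is also invariant under diagonal $s$, so for it the diagonal of $A$ vanishes.

Define $\sigma=ZX\Psi Z^{-1}$ and $q=(1+u)^{-1}pu$. Then

$$
\Psi(x)X(x')=[1+u(x)]\,\sigma(x')\,[1+u(x')]^{-1}. \tag{B1}
$$

By (11), $\sigma$ depends on $T$ at most through a constant phase. We claim that in the half-strip $\varphi=\xi+i\tau$, $0\le\xi\le1/4$, $\tau\ge T_0$,

$$
\|\sigma\|_{H^{2/3}}=O(1)\ \text{ for }F=a_\omega,\qquad \|\sigma\|_{H^{2/3}}=O(e^{-c\tau})\ \text{ for }F=I_{\omega'}. \tag{B2}
$$

Consider first the zero mode $\langle\sigma\rangle=ZAZ^{-1}$. The upper triangular matrix $Y=SAS^{-1}$ obeys $v\,\partial_\tau Y=[B,Y]$, with $B\to\epsilon$. Its diagonal is constant, and its other entries are damped because $\epsilon_\mu<\epsilon_\nu$ for $\mu<\nu$. This gives (B2) for the zero mode at $\xi=0$. Equation (7) extends it across the strip.

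For the other modes, (1) and its adjoint give

$$
v\,\partial_\tau\sigma=-(p^2+2\varphi p)\sigma+[\epsilon,\sigma]+[\Sigma,\sigma]+2p(\sigma q).
$$

The first two terms are diagonal, and damp the mode $k\neq0$ at a rate of at least $k^2/4v$. Both $\Sigma$ and $\|q\|_{L^2}$ tend to zero. For $\sigma_\perp=\sigma-\langle\sigma\rangle$, Duhamel's formula in $H^{2/3}$ yields

$$
\|\sigma_\perp(\tau)\|\le e^{-c(\tau-\tau_1)}\|\sigma_\perp(\tau_1)\|+\eta\int_{\tau_1}^\tau\frac{e^{-c(\tau-\tau')}}{(\tau-\tau')^{5/6}}\,\|\sigma(\tau')\|\,d\tau',
$$

where $\eta$ is arbitrarily small for large $\tau_1$. Taking suprema, with a small exponential weight in the second case, proves (B2).

On the lower vertical part of $\Gamma_n$ we shift $\varphi$ by $-n$. The sum over $n$ becomes $(\sum_n\Psi_{-n}F_n)\tilde\Psi_0$. Its adjoint has the form (B1), with $A=(\sum_nC_nF_n)^\dagger$. Invariance under lower triangular left multiplication of the $C_n$ gives this matrix the same triangular form, so the same bounds hold.

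### 2. Gradients

Varying (1) gives

$$
\delta C_n=\frac1{iv}\int_{\Gamma_n}\langle\tilde\Psi_n\,\delta V\,\Psi_0\rangle\,d\varphi+\langle\tilde\Psi_n\,\delta\Psi_0\rangle_{iT}+\langle\delta\tilde\Psi_n\,\Psi_0\rangle_{n-iT}.
$$

Since $S(T)=1$, the upper endpoint contributes to $\delta F$ the amount

$$
\mathrm{tr}\,\langle\sigma(1+u)^{-1}\delta u\rangle+\mathrm{tr}\,\langle\sigma\rangle\,\delta\ell\,(1+\ell)^{-1}.
$$

By Lemma 1 and Cauchy's estimate, this is $O(T^{-1/3})\|\sigma\|\,\|\delta V\|$. The lower endpoint is treated in the same way. Thus, modulo constants in $x$,

$$
\nabla F\simeq\frac1{iv}\sum_n\int_{\Gamma_n}\Psi_0F_n\tilde\Psi_n\,d\varphi. \tag{B3}
$$

For $F=a_\omega$, the right side is $O(T)$ in $H^{2/3}$ and the error is $O(T^{-1/3})$. For $F=I_{\omega'}$, the right side is bounded and the error is exponentially small. In the latter case, Cauchy's theorem and (B2) let us move all contours by $(1+i)/4$, at an exponentially small cost.

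Inserting these integrals into (15) therefore gives $\{a_\omega,I_{\omega'}\}$ up to $O(T^{-1/3})$.

### 3. Intersections of contours

Take a column solution $\psi_1$ and an adjoint row solution $\chi_1$ at flux $t$. Take another such pair $\psi_2,\chi_2$ at flux $s$. Define the scalar functions $y=\chi_1\psi_2$ and $z=\chi_2\psi_1$, and put

$$
J(t,s)=\langle z\,(p+t-s)^{-1}y\rangle .
$$

The potential cancels in the equations for $y$ and $z$, which read

$$
iv(\partial_t+\partial_s)y=(p+t-s)\big[\chi_1p\psi_2-(p\chi_1)\psi_2-(t+s)y\big],
$$

$$
iv(\partial_t+\partial_s)z=(p+s-t)\big[\chi_2p\psi_1-(p\chi_2)\psi_1-(t+s)z\big].
$$

Combining them, we find

$$
iv(\partial_t+\partial_s)J=2\langle\mathrm{tr}\,(\psi_1\chi_1)\,p(\psi_2\chi_2)\rangle .
$$

Each term of the double integral for the bracket is therefore

$$
-\frac{i}{2v}\iint d\big[J\,d(s-t)\big].
$$

By Stokes' theorem, it is a sum of boundary terms and of contributions from the poles $t-s\in\mathbb Z$.

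We first bound the boundary terms. The operator $(p+t-s)^{-1}$ has norm $1/\mathrm{dist}(t-s,\mathbb Z)$, which is at most $4$ on the boundary. The function $J$ is bilinear in the kernels $\psi_1(x)\chi_1(x')$ and $\psi_2(x')\chi_2(x)$. It is also unchanged by the integer shifts made in subsection 1. We may thus sum over the contours first and use (B1) and (B2). The sides on which $s$ is an endpoint are exponentially small. The sides on which $t$ is an endpoint are $O(1/T)$, because the second kernel decays exponentially in $|\mathrm{Im}\,s|$.

For the pair $G_{lj},G_{l'j'}$, a pole $t=s+r$ is an intersection of the first contour with the second one shifted by $r$. All these intersections are transversal. Near such a point,

$$
J\simeq\frac{G_{l,j'+r}\,G_{l'+r,j}}{t-s-r}.
$$

Its contribution is $\pm(\pi/v)\,G_{l,j'+r}G_{l'+r,j}$, with the plus sign when the second contour crosses the first from right to left.

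The shifted second contour starts on the right of the first if $n_{j'}+r\ge n_j$. It ends on the right if $n_{l'}+r\ge n_l$. The signed number of intersections is thus the coefficient in (16). This proves Lemma 3 for $\epsilon_N-\epsilon_1\le1/4$, with error $O(T^{-1/3})$.

### 4. Arbitrary transverse energies

Replace $\epsilon$ by $\zeta\epsilon$, with $\zeta\in[\zeta_0,1]$. Choose $\zeta_0>0$ so small that the preceding proof applies on a subinterval.

The bracket (16) is covariant under constant linear changes of the columns of $\Psi$. By (11), the difference in Lemma 3 equals, up to a phase,

$$
E_T(\zeta)=\{a,I\}-\{a,I\}_0+ia\,\{\vartheta_{\mu_l}-\vartheta_{\mu_j},I\},
$$

where $a=a_\omega^{(T_0)}$ and $I=I_{\omega'}$. By Lemmas 1 and 2(a), $E_T$ is holomorphic in a complex neighborhood of $[\zeta_0,1]$. This neighborhood does not depend on $T$, or on $V$ in the ball.

Only the last term depends on $T$. It is a derivative of $\vartheta$ in the direction $\delta V=p\nabla I$, which is bounded in $H^{-1/3}$. Equation (8) and Cauchy's estimate give $\delta B_{\mu\mu}=O(1/\tau)$. Hence $E_T=O(\ln T)$ in the whole neighborhood.

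On the subinterval we have $E_T=O(T^{-1/3})$. The two-constants theorem for harmonic measure gives $E_T(1)=O(T^{-\kappa}\ln T)$, with $\kappa>0$ independent of $T$ and $V$. This completes the proof of Lemma 3. ∎

## Appendix C: Integration by parts

### 1. The identity on a ball

Let $F$ and $\Phi$ be smooth, with bounded first and second derivatives on a neighborhood of the ball $\|V\|\le R/2$. Let $\Phi$ vanish outside that ball.

Define $F_\theta$ by replacing $V_n$ with $e^{in\theta}V_n$ in $F$, for $|n|\le K$ only. Integrate $\partial_\theta F_\theta$ by parts in these finitely many Gaussian variables. The second derivatives cancel between $n$ and $-n$, which leaves

$$
\mathbb E[(F_\theta-F)\Phi]=iw\int_0^\theta\mathbb E\{F_{\theta'},\Phi\}_K\,d\theta'.
$$

Here the subscript restricts the sum (15) to $|k|\le K$.

As $K\to\infty$, the function $F_\theta$ and its gradient converge boundedly to $e^{ik\theta}F$ and its gradient. Passing to the limit and differentiating at $\theta=0$ gives (20).

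### 2. Removing the cutoff

In Section VI we multiply the test function by a smooth cutoff $\chi(\|V\|^2/R^2)$. It equals $1$ for $\|V\|\le R/4$ and $0$ for $\|V\|\ge R/2$. We let $T\to\infty$ first and $R\to\infty$ afterwards.

The cutoff produces the extra term $w\,\mathbb E[\Phi\{F,\chi\}]$, with $F=I_\omega$ or $F=\ln a_\omega$. The function $\|V\|^2$ generates the flow

$$
V_k(t)=e^{itk|k|^{-4/3}}V_k,
$$

which preserves both the norm and the Gaussian measure. The extra term is at most

$$
C\,\mathbb E\big[\mathbf 1_{R/4\le\|V\|\le R/2}\,|\Phi\,\partial_tF|\big]. \tag{C1}
$$

The flow also preserves each product $V_{-k}V_k$. By (8) and Cauchy's estimate, $|\partial_t\vartheta_\mu|\le CR^C$ uniformly in $T$. On the support of $\Phi$ we therefore have

$$
|\partial_tF|\le C|\partial_ta^2|+CR^C,\qquad a=a_\omega^{(T_0)}.
$$

Let $y(t)$ be the real or the imaginary part of $a^2$ along the flow. Then $|y|\le1$ for real $t$, and $y=A_1/A_2$, where $A_2=\mathcal G_{D\cup j}\mathcal G_{D\cup l}$ and $A_1$ is a polynomial in the Gram entries. By Lemmas 1 and 2(a), both functions are holomorphic and bounded by $e^{CR^C}$ for $|t|<1/2$, and $A_2(0)\ge e^{-CR^C}$.

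By Jensen's formula, for $|\eta|\le1$ the function $A_1-\eta A_2$ has at most $CR^C+C\big|\ln|y(0)-\eta|\big|$ zeros in $|t|\le1/4$. Integrating this count over $\eta$ gives

$$
\int_0^{1/4}|\partial_ty|\,dt\le CR^C .
$$

Since the flow preserves the measure and the shell, (C1) is at most $CR^Ce^{-cR^2}$, uniformly in $T$. It tends to zero as $R\to\infty$. After the limit $T\to\infty$, the remaining terms are averages of bounded functions multiplied by $\chi$, so they converge to the identities of Section VI. ∎
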